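# A Short Proof of the Regret Bound for Learning Parameterized Policies and Dynamics of Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give an elementary proof of a theorem of Zhu, Xu and Paschalidis on learning the policy and the transition probabilities of a Markov Decision Process (MDP) by ℓ₁-constrained maximum likelihood. The theorem bounds the error in the average reward, using a sample size logarithmic in the number of features. We control the log-loss by averaging over a fixed finite set of parameters, and we write the regret as the change in the mean of a single function. The only inequalities imported are those of Jensen and Hoeffding. The proof covers the original algorithm, including its validation step, and all the original condition numbers. It gives a smaller regret constant and an explicit sample size that does not depend on the number of actions or successor states.**

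## I. Introduction

Records of states, actions and subsequent states, such as a patient's condition before and after a prescription, can be used to estimate both the dynamics of a system and the policy controlling it. The fitted model predicts a long-run average reward. One would like to know how many records make this prediction reliable.

Zhu, Xu and Paschalidis [1, Theorem 5] answer this question for Boltzmann models with sparse parameters. They show that an error of order $\sqrt{\varepsilon}$ is attained with a sample size polynomial in $1/\varepsilon$ and logarithmic in the number of features. This paper gives a simpler, self-contained proof of their theorem.

### A. Related work

The statistical part of the proof in [1] is taken from Hanawal, Liu, Zhu and Paschalidis [2], who extend an analysis of Ng [3]. It combines a uniform deviation theorem for empirical covering numbers, a covering bound for linear classes, a product cover over the actions, and a separate result on hold-out validation. The Markov chain part splits the regret in two, applies a perturbation bound for stationary distributions, splits the perturbation again, and applies Pinsker's inequality to each piece. Our comparison is with this proof; we have not examined the later journal treatment [4]. The statistical part can also be approached through general multiclass bounds [5], [6], but these rest on symmetrization together with contraction or covering theorems.

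The devices we use instead are known. Replacing a point of the ℓ₁ ball by an average of random vertices is Maurey's method [7]. Schapire, Freund, Bartlett and Lee [8] combined such sampling with a union bound to analyze voting classifiers. Closest to our use, Barron, Huang, Li and Luo [9] applied it to ℓ₁-penalized likelihoods of log-linear densities. Comparing average rewards through the Poisson equation is classical perturbation theory [10], and it underlies average-reward simulation lemmas such as those in [11], [12]. The derivation of Pinsker's inequality from Hoeffding's lemma can be found in [13, Ch. 4].

### B. Contributions

We arrange these devices into a proof with two key steps.

1. Every log-loss function is close, *at all data points simultaneously*, to a mixture of finitely many fixed ones; see (7). One union bound then handles both training and validation. No symmetrization, covering number or contraction theorem is needed.
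2. The regret is exactly the change in the mean of one function under a change of the one-step law; see (12). Neither splitting of the regret is needed, and stationary distributions are never compared.

Sec. II fixes notation, and Sec. III describes the learning problem and the algorithm. Sec. IV contains the proof, and Sec. V concludes.

## II. Notation and Preliminaries

Vectors are columns, a prime denotes transposition, $\mathbf e$ is the all-ones vector, and logarithms are natural. The span of a vector, or of a function on a finite set, is $\operatorname{sp}(F)=\max F-\min F$.

We use Hoeffding's lemma and inequality [14]. If a random variable $X$ takes values in an interval of length $b$, and $\bar X_s$ is the mean of $s$ independent copies of $X$, then for all real $\lambda$ and all $t>0$,

$$\mathbb E\, e^{\lambda(X-\mathbb EX)}\le e^{\lambda^2b^2/8}, \tag{1}$$

$$\Pr\{|\bar X_s-\mathbb EX|>t\}\le 2e^{-2st^2/b^2}. \tag{2}$$

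The model is that of [1]. An MDP has a finite state set $\mathscr X$, a finite action set $\mathscr A$, and a reward $R(x,a)$, with $R_{\max}=\max_{x,a}|R(x,a)|$. The possible successors of $x$ form the set $\mathscr N_x$. Given features $\psi(x,a,y)\in[0,1]^N$ and $\phi(x,a)\in[0,1]^n$, the dynamics and the policy are

$$\mathbf P_\xi(y|x,a)=\frac{e^{\xi'\psi(x,a,y)}}{\sum_{z\in\mathscr N_x}e^{\xi'\psi(x,a,z)}}\quad(y\in\mathscr N_x),\qquad
\mu_\theta(a|x)=\frac{e^{\theta'\phi(x,a)}}{\sum_{b\in\mathscr A}e^{\theta'\phi(x,b)}}.$$

The states form a Markov chain with transition matrix $\mathbf M_{\xi,\theta}(y|x)=\sum_a\mu_\theta(a|x)\mathbf P_\xi(y|x,a)$. As in [1], this chain is taken to have a unique stationary distribution $\pi_{\xi,\theta}$. The average reward is

$$\overline R(\xi,\theta)=\sum_{x,a}\pi_{\xi,\theta}(x)\mu_\theta(a|x)R(x,a).$$

## III. Problem Formulation

The unknown targets $\xi^*$ and $\theta^*$ have at most $q$ and $r$ nonzero entries, respectively, each at most $K$ in absolute value. Write $\pi^*=\pi_{\xi^*,\theta^*}$. The data set $\mathscr S$ consists of $m$ independent triples with law

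$$Q^*(x,a,y)=\pi^*(x)\,\mu_{\theta^*}(a|x)\,\mathbf P_{\xi^*}(y|x,a).$$

Both estimation problems are instances of one regression. A context $u$ is drawn from some distribution. An outcome $o$ in a finite set $\mathscr O_u$ is then drawn from $p_{\mathbf w^*}(\cdot|u)$, where

$$p_{\mathbf w}(o|u)=\frac{e^{\mathbf w'\mathbf f(u,o)}}{\sum_{c\in\mathscr O_u}e^{\mathbf w'\mathbf f(u,c)}},\qquad \mathbf f(u,o)\in[0,1]^d. \tag{3}$$

For the dynamics, $u=(x,a)$, $o=y$ and $d=N$. For the policy, $u=x$, $o=a$ and $d=n$. In this notation, the procedure of [1] is as follows.

> **Algorithm 1** ([1]) Estimation of $\mathbf w^*=\xi^*$ (or $\mathbf w^*=\theta^*$).
>
> **Initialization:** Choose $\gamma\in(0,1)$ and an integer $B_0>qK$ (or $B_0>rK$). Let $\mathscr S_1$ contain the first $\gamma m$ samples and $\mathscr S_2$ the rest.
>
> **Training:** For $B=0,1,\dots,B_0$, let $\mathbf w_B$ maximize the likelihood of $\mathscr S_1$ subject to $\|\mathbf w\|_1\le B$.
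>
> **Validation:** Return as $\hat{\mathbf w}$ a candidate $\mathbf w_B$ with the largest likelihood on $\mathscr S_2$.

Ties may be broken arbitrarily, and $\gamma$ is regarded as a constant. The two runs return $\hat\xi$ and $\hat\theta$. Let $C$ be the larger of their values of $B_0$, so that in each run

$$\|\mathbf w^*\|_1\le B_0\le C. \tag{4}$$

## IV. Main Results

We bound the estimation error first and the regret second. For distributions with the same finite support, the Kullback-Leibler (KL) divergence is $D(Q\|\hat Q)=\mathbb E_Q\log(Q/\hat Q)$. For the regression (3), the average KL divergence is

$$\overline D(\mathbf w)=\mathbb E_{(u,o)}\log\frac{p_{\mathbf w^*}(o|u)}{p_{\mathbf w}(o|u)},$$

where $(u,o)$ is a fresh sample. For $\varepsilon>0$ and $0<\delta<1$, put

$$m_0(d,\varepsilon,\delta)=\frac{128\,C^2}{\min(\gamma,1-\gamma)\,\varepsilon^2}\left(\left\lceil\frac{4C^2}{\varepsilon}\right\rceil\log(2d)+\log\frac4\delta\right).$$

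**Theorem 1:** Suppose that (4) holds and $m\ge m_0(d,\varepsilon,\delta)$. Then, with probability at least $1-\delta$, the output of Algorithm 1 satisfies $\overline D(\hat{\mathbf w})\le\varepsilon$.

*Proof:* For $z=(u,o)$, define

$$\ell_{\mathbf w}(z)=\log\Big(\frac1{|\mathscr O_u|}\sum_{c\in\mathscr O_u}e^{\mathbf w'\mathbf t_c}\Big),\qquad \mathbf t_c=\mathbf f(u,c)-\mathbf f(u,o)\in[-1,1]^d. \tag{5}$$

This function is convex in $\mathbf w$, and it lies in $[-C,C]$ when $\|\mathbf w\|_1\le C$. Let $L(\mathbf w)$ be its expectation and $L_j(\mathbf w)$ its mean over $\mathscr S_j$. Since $\ell_{\mathbf w}(z)=-\log p_{\mathbf w}(o|u)-\log|\mathscr O_u|$, training minimizes $L_1$, validation minimizes $L_2$, and $\overline D(\mathbf w)=L(\mathbf w)-L(\mathbf w^*)$.

Let $k=\lceil 4C^2/\varepsilon\rceil$. Let $\mathscr V$ be the set of averages of $k$ vertices, with repetition allowed, of the ball $\{\|\mathbf w\|_1\le C\}$. The ball has $2d$ vertices, so $|\mathscr V|\le(2d)^k$. By (2) and a union bound,

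$$|L_j(\mathbf v)-L(\mathbf v)|\le\varepsilon/8\qquad\text{for all }\mathbf v\in\mathscr V,\ j=1,2, \tag{6}$$

except with probability at most

$$4(2d)^k\exp\Big(-\frac{\min(\gamma,1-\gamma)\,m\varepsilon^2}{128C^2}\Big)\le\delta.$$

Fix a data set satisfying (6).

Any $\mathbf w$ in the ball is the mean of some distribution on the vertices. Let $\mathbf W\in\mathscr V$ be the average of $k$ independent draws from that distribution. Then $\mathbf W'\mathbf t_c$ is a sum of $k$ independent terms in $[-C/k,C/k]$, so (1) gives

$$\mathbb E_{\mathbf W}\,e^{\mathbf W'\mathbf t_c}\le e^{\mathbf w'\mathbf t_c+C^2/(2k)}\le e^{\mathbf w'\mathbf t_c+\varepsilon/8}.$$

Apply Jensen's inequality first to the convex function (5) and then to the logarithm. For every $z$,

$$\ell_{\mathbf w}(z)\le\mathbb E_{\mathbf W}\,\ell_{\mathbf W}(z)\le\log\Big(\frac1{|\mathscr O_u|}\sum_{c}\mathbb E_{\mathbf W}\,e^{\mathbf W'\mathbf t_c}\Big)\le\ell_{\mathbf w}(z)+\frac\varepsilon8. \tag{7}$$

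Thus $\mathbb E_{\mathbf W}L_j(\mathbf W)-L_j(\mathbf w)$ and $\mathbb E_{\mathbf W}L(\mathbf W)-L(\mathbf w)$ both lie in $[0,\varepsilon/8]$. Together with (6), this shows that for every $\mathbf w$ in the ball and $j=1,2$,

$$|L_j(\mathbf w)-L(\mathbf w)|\le\mathbb E_{\mathbf W}|L_j(\mathbf W)-L(\mathbf W)|+\frac\varepsilon8\le\frac\varepsilon4. \tag{8}$$

By (4), the ball contains $\mathbf w^*$ and all the candidates, and $\mathbf w^*$ is feasible at radius $B_0$. Hence $L_2(\hat{\mathbf w})\le L_2(\mathbf w_{B_0})$ and $L_1(\mathbf w_{B_0})\le L_1(\mathbf w^*)$. Applying (8) to both sides of each inequality yields

$$L(\hat{\mathbf w})\le L(\mathbf w_{B_0})+\varepsilon/2\le L(\mathbf w^*)+\varepsilon.\qquad∎$$

Now consider one step of the *estimated* model, started from the *true* stationary distribution. Its law is

$$\hat Q(x,a,y)=\pi^*(x)\,\mu_{\hat\theta}(a|x)\,\mathbf P_{\hat\xi}(y|x,a),$$

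which has the same support as $Q^*$.

**Corollary 2:** If $m\ge m_0(\max(N,n),\varepsilon/2,\delta/2)$, then $D(Q^*\|\hat Q)\le\varepsilon$ with probability at least $1-\delta$.

*Proof:* We have $\log(Q^*/\hat Q)=\log(\mu_{\theta^*}/\mu_{\hat\theta})+\log(\mathbf P_{\xi^*}/\mathbf P_{\hat\xi})$. So $D(Q^*\|\hat Q)$ is the sum of the average KL divergences of the two regressions. By Theorem 1, each exceeds $\varepsilon/2$ with probability at most $\delta/2$. ∎

We turn to the regret,

$$\operatorname{Reg}(\mathscr S)=\overline R(\xi^*,\theta^*)-\overline R(\hat\xi,\hat\theta).$$

Its bound involves the following standard quantities.

**Definition 1:** Let $\mathbf M$ be a stochastic matrix with unique stationary distribution $\pi$, and let $\mathbf A=\mathbf I-\mathbf M$. The *fundamental matrix* is $\mathbf Z=(\mathbf A+\mathbf e\pi')^{-1}$. The *group inverse* of $\mathbf A$ is $\mathbf A^\#=\mathbf Z-\mathbf e\pi'$.

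Since $\mathbf A\mathbf e=\mathbf 0$ and $\pi'\mathbf A=\mathbf 0'$, we have

$$\mathbf Z\mathbf e=\mathbf e,\qquad\pi'\mathbf Z=\pi',\qquad\mathbf A\mathbf Z=\mathbf Z\mathbf A=\mathbf I-\mathbf e\pi'. \tag{9}$$

These give $\mathbf A\mathbf A^\#\mathbf A=\mathbf A$, $\mathbf A^\#\mathbf A\mathbf A^\#=\mathbf A^\#$ and $\mathbf A\mathbf A^\#=\mathbf A^\#\mathbf A$, the usual characterization of the group inverse.

**Definition 2:** The *ergodic coefficient* and the norm of a matrix $\mathbf B$ with equal row sums are

$$\tau(\mathbf B)=\frac12\max_{i,j}\sum_s|b_{is}-b_{js}|,\qquad\|\mathbf B\|_1=\max_{\|\mathbf v\|_1=1}\|\mathbf v'\mathbf B\|_1=\max_i\sum_s|b_{is}|.$$

The matrix norm is not spelled out in [1]. We use the norm induced on row vectors, which is the one arising in the perturbation bound quoted there.

**Definition 3:** A *condition number* of $\mathbf M$ is any of

$$\kappa=\|\mathbf Z\|_1,\qquad\kappa=\|\mathbf A^\#\|_1,\qquad\kappa=\frac1{1-\tau(\mathbf M)},\qquad\kappa=\tau(\mathbf Z)=\tau(\mathbf A^\#).$$

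The third choice requires $\tau(\mathbf M)<1$. The last equality holds because subtracting $\pi'$ from every row leaves differences of rows unchanged.

The next two lemmas are standard, and we include their short proofs. The first is a form of Pinsker's inequality.

**Lemma 3:** If $Q$ and $\hat Q$ have the same finite support, then every real function $F$ satisfies

$$|\mathbb E_QF-\mathbb E_{\hat Q}F|\le\operatorname{sp}(F)\sqrt{D(Q\|\hat Q)/2}.$$

*Proof:* Let $\Delta=\mathbb E_QF-\mathbb E_{\hat Q}F$. We may assume $\operatorname{sp}(F)>0$. By Jensen's inequality and (1),

$$\lambda\Delta-D(Q\|\hat Q)=\mathbb E_Q\log\Big(\frac{\hat Q}{Q}\,e^{\lambda(F-\mathbb E_{\hat Q}F)}\Big)\le\log\mathbb E_{\hat Q}\,e^{\lambda(F-\mathbb E_{\hat Q}F)}\le\frac{\lambda^2\operatorname{sp}(F)^2}8.$$

Take $\lambda=4\Delta/\operatorname{sp}(F)^2$. ∎

**Lemma 4:** In the setting of Definition 1, let $\mathbf g$ be any vector and $\mathbf h=\mathbf Z\mathbf g$. Then $\mathbf h$ solves the Poisson equation

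$$\mathbf g+\mathbf M\mathbf h=(\pi'\mathbf g)\,\mathbf e+\mathbf h, \tag{10}$$

and $\operatorname{sp}(\mathbf h)\le\kappa\operatorname{sp}(\mathbf g)$ for every condition number $\kappa$ of $\mathbf M$.

*Proof:* Equation (10) is the identity $\mathbf A\mathbf Z=\mathbf I-\mathbf e\pi'$ of (9), applied to $\mathbf g$. If $\mathbf B$ has equal row sums and $c$ is the midpoint of the range of a vector $\mathbf v$, then

$$(\mathbf B\mathbf v)_i-(\mathbf B\mathbf v)_j=\sum_s(b_{is}-b_{js})(v_s-c)\le\tau(\mathbf B)\operatorname{sp}(\mathbf v).$$

Taking $\mathbf B=\mathbf Z$ gives $\operatorname{sp}(\mathbf h)\le\tau(\mathbf Z)\operatorname{sp}(\mathbf g)$. This also covers the two norms, because $\tau(\mathbf Z)=\tau(\mathbf A^\#)$ and $\tau(\mathbf B)\le\|\mathbf B\|_1$. Taking $\mathbf B=\mathbf M$ and using (10) gives $\operatorname{sp}(\mathbf h)\le\operatorname{sp}(\mathbf g)+\tau(\mathbf M)\operatorname{sp}(\mathbf h)$, which covers the remaining choice. ∎

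We can now prove the theorem of [1].

**Theorem 5:** Let $\varepsilon>0$ and $0<\delta<1$. Suppose Algorithm 1 computes $\hat\xi$ and $\hat\theta$ from

$$m\ge\frac{512\,C^2}{\min(\gamma,1-\gamma)\,\varepsilon^2}\left(\left\lceil\frac{8C^2}{\varepsilon}\right\rceil\log\big(2\max(N,n)\big)+\log\frac8\delta\right) \tag{11}$$

independent samples. Then, with probability at least $1-\delta$, every condition number $\kappa$ of the estimated chain $\mathbf M_{\hat\xi,\hat\theta}$ satisfies

$$|\overline R(\xi^*,\theta^*)-\overline R(\hat\xi,\hat\theta)|\le\sqrt{2\varepsilon}\,R_{\max}(1+\kappa)\le2\sqrt{\varepsilon\ln2}\,R_{\max}(1+2\kappa).$$

*Proof:* Condition (11) is the hypothesis of Corollary 2. It therefore suffices to prove the bound for a fixed data set with $D(Q^*\|\hat Q)\le\varepsilon$.

Apply Lemma 4 with $\mathbf M=\mathbf M_{\hat\xi,\hat\theta}$ and $g(x)=\sum_a\mu_{\hat\theta}(a|x)R(x,a)$. Here $\pi'\mathbf g=\overline R(\hat\xi,\hat\theta)$ and $\operatorname{sp}(\mathbf g)\le2R_{\max}$. The function

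$$F(x,a,y)=R(x,a)+h(y)$$

thus has $\operatorname{sp}(F)\le2R_{\max}(1+\kappa)$.

Under $Q^*$, the next state $y$ has law $\pi^*$ by stationarity, so

$$\mathbb E_{Q^*}F=\overline R(\xi^*,\theta^*)+(\pi^*)'\mathbf h.$$

Under $\hat Q$, equation (10) gives

$$\mathbb E_{\hat Q}F=(\pi^*)'(\mathbf g+\mathbf M\mathbf h)=\overline R(\hat\xi,\hat\theta)+(\pi^*)'\mathbf h.$$

Subtracting,

$$\operatorname{Reg}(\mathscr S)=\mathbb E_{Q^*}F-\mathbb E_{\hat Q}F. \tag{12}$$

By Lemma 3, $|\operatorname{Reg}(\mathscr S)|\le2R_{\max}(1+\kappa)\sqrt{\varepsilon/2}$, which is the first inequality. The second follows from $\ln2\ge1/2$. ∎

The last bound in Theorem 5 is the one in [1, Theorem 5], with the same choices of $\kappa$. The sample size (11) is

$$O\big(\log(\max(N,n))\cdot\operatorname{poly}(C,\log(1/\delta),1/\varepsilon)\big),$$

so it has the form required there. The polynomial in [1] may also depend on $r$, $K$, the number of actions $H$, and $M=\max_x|\mathscr N_x|$. In (11), sparsity and $K$ enter only through $C$, while $H$ and $M$ do not appear.

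## V. Conclusion

The regret bound of [1] follows from the pointwise approximation (7) and the identity (12), using only the inequalities of Jensen and Hoeffding. The approximation reduces both regressions and their validation to a finite union bound. The identity turns their combined log-loss directly into a bound on the average reward.
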